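# How many bidders guarantee a balanced freight allocation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lane cost balancing constraint requires the average price paid on each shipping lane to be at most $1+\alpha$ times the lowest price that a selected carrier quotes there. We ask how many bidders from different alliances guarantee a feasible allocation on $n$ lanes, whatever they quote. We assume that the quotes on a lane differ by at most a factor $\rho>1$, that the quantity limits allow $k\ge2$ such bidders to share any lane equally, and that no minimum quantity commitment exceeds a fraction $\beta\le1/k$ of total demand.

Without commitments, the number is exactly $hn+k$, where $h$ is given by a recurrence, and the allocation problem is solvable in polynomial time. For fixed $k$, $\rho$ and $0<\alpha<(1-1/k)(\rho-1)$, the logarithm of the number is $\Theta(\ln n+\beta n)$. For fixed $k$, $\rho$ and $\beta>0$, its exponent in $1/\alpha$ as $\alpha\to0$ lies between $(k-1)n/(K-1)$ and $n/\lfloor K/k\rfloor+O(n^{2/3})$, where $K=\lfloor1/\beta\rfloor$. These leading terms differ by at most a factor of two. For $k=2$ and $\beta=1/4$ we prove that the larger one is correct.

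## 1. Introduction

This study starts from the buying office described by Lim, Qin and Xu (2012). The office (the shipper) collects quotes from shipping companies (the carriers), selects some of them, and divides the freight of each lane among those selected. Every selected carrier must receive its minimum quantity commitment (MQC), and no carrier or alliance may take too large a share of a lane. To keep its buyers content, the shipper also requires that no lane cost more than $1+\alpha$ times what it would cost at the lowest selected quote.

These rules can be incompatible. Lim, Qin and Xu show that computing the smallest feasible balancing factor $\alpha^-$ is strongly NP-hard, and they search for it once the quotes have arrived. We consider the earlier stage at which the shipper issues its invitations. *How many bidders must take part before a given balancing factor can be promised, whatever prices they submit?*

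The benchmark of a lane depends on the selection, so a carrier that helps on one lane can spoil another by being too cheap there. A simple remedy is to wait for $k$ bidders whose quotes nearly coincide on all $n$ lanes. The pigeonhole principle supplies them among roughly $(1/\alpha)^n$ bidders. The question is how much is saved by letting different groups of carriers serve different lanes.

We show that the answer is governed by $\beta n$, the largest permitted MQC measured in average lane volumes. Under the assumptions stated in the abstract, we obtain the following.

- Without commitments, we determine the number exactly. It is linear in $n$ and asymptotically linear in $1/\alpha$.
- For fixed $k$, $\rho$ and $\alpha<(1-1/k)(\rho-1)$, polynomially many bidders suffice if and only if $\beta n=O(\ln n)$.
- For fixed $k$ and $\beta>0$ and large $n$, we determine the exponent of $1/\alpha$ up to a factor of $2+o(1)$, and asymptotically when $k=2$ and $\beta=1/4$. The upper bound holds for arbitrary demands and arbitrarily correlated quotes.

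Section 2 reviews earlier work, and Section 3 gives the model and the theorems. Section 4 constructs balanced plans, Section 5 illustrates the bounds, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Related works

Lim, Wang and Xu (2006) studied transportation with MQCs, and Lim, Qin and Xu (2012) added lane cost balancing. Both papers take the bids as given. We know of no earlier bound on $\alpha^-$ in terms of the number of bidders.

When only two prices occur, our question is related to conflict resolution on multiple-access channels. A *selective family* meets every small set in exactly one element through some member of the family. Komlós and Greenberg (1985) and Clementi, Monti and Silvestri (2003) determined the order of its size. De Bonis (2016) allowed intersections of bounded size, and a recent preprint (*Equal unions with prescribed group sizes*, 2026) closes the logarithmic gap in her bounds by finding groups with equal unions. Theorem 3 carries arguments of this type over to freight allocation, and we claim no new result on binary families. Giving each price level its own binary coordinate leads to a bound exponential in $1/\alpha$. Theorem 4 replaces this by a power of $1/\alpha$.

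With many prices, the closest objects are perfect hash families. These are codes of length $n$ in which any $K$ words take distinct values in some coordinate. Their size has exponent at most $\lceil n/(K-1)\rceil$ in the alphabet size (Blackburn and Wild, 1998); see Wei and Ge (2026) for recent constructions. Our ties must occur at the *lowest* quote, and each carrier must take part in many of them. Theorem 5 shows that the hashing bound then fails: for $K=4$ the exponent is about $n/2$ rather than $n/3$.

We borrow several tools. Algorithm 1 is analogous to the peeling that finds a maximal stopping set (Di et al., 2002). Lemma 1 uses an extremizer of a discrete Brascamp–Lieb inequality (see Carlen and Cordero-Erausquin, 2009). Lemma 2 derives a tail bound from it, in the spirit of Finner's (1992) inequality and the bound of Gavinsky et al. (2015). Appendix D uses the sphere construction of Behrend (1946) and digit arguments of the kind used by Ruzsa (1993).

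## 3. Problem description and formulation

There is a set $I$ of carriers, partitioned into alliances, and a set $J$ of $n$ lanes. Lane $j$ has demand $d_j>0$. We write $d(F)=\sum_{j\in F}d_j$ and $D=d(J)$. Carrier $i$ quotes $p_{ij}>0$ on lane $j$ and has MQC $b_i$. The balancing factor $\alpha>0$ is written as a fraction.

A feasible plan consists of a nonempty *panel* $S\subseteq I$ and volumes $x_{ij}\ge0$ such that

$$\sum_{i\in S}x_{ij}=d_j\qquad (j\in J),\tag{1}$$

$$\sum_{j\in J}x_{ij}\ge b_i\qquad (i\in S),\tag{2}$$

$$x_{ij}\le q^c_jd_j,\qquad \sum_{i'\in A\cap S}x_{i'j}\le q^a_jd_j\qquad (i\in S,\ j\in J,\ A\text{ an alliance}),\tag{3}$$

$$\sum_{i\in S}p_{ij}x_{ij}\le(1+\alpha)\,d_j\min_{i\in S}p_{ij}\qquad (j\in J).\tag{4}$$

Minimizing total cost subject to (1)–(4) is the freight allocation problem with the lane cost balancing constraint (FAPLCB).

Table 1 shows the effect of (4) for four unallied carriers with no MQCs and limits of 50%. Let $\alpha=0.1$. A panel containing carrier 1 pays at least 115 on lane 2, against a benchmark of 100. Once carrier 1 is excluded, lane 1 excludes carrier 2 in the same way. The only feasible panel is $\{3,4\}$, and the first three bidders alone admit no plan.

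**Table 1.** Quotes in a two-lane example.

| Carrier | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lane 1 | 100 | 100 | 130 | 130 |
| Lane 2 | 100 | 130 | 130 | 130 |

This example is typical of instances without commitments.

**Theorem 1.** *Suppose all $b_i=0$. Then the FAPLCB is solvable in polynomial time. If it is feasible, there is a largest feasible panel, and this panel minimizes the cost of every lane simultaneously. The panel can only shrink as $\alpha$ decreases. Hence tightening (4) never lowers any lane's cost in an optimal plan.*

**Proof.** See Section 4.1. □

Now fix an integer $k\ge2$ and a number $\rho>1$. For $0\le\beta\le1/k$, call an instance *admissible* if

$$q_j^c,\ q_j^a\ge1/k,\qquad \max_ip_{ij}\le\rho\min_ip_{ij},\qquad b_i\le\beta D$$

for all lanes and carriers. Let $N(n,\beta,\alpha)$ be the least $m$ such that every admissible instance with $n$ lanes and at least $m$ alliances is feasible. Thus $N(n,\beta,\alpha)\le m$ says that $m$ independent bidders always give $\alpha^-\le\alpha$.

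The function $N$ is nondecreasing in $\beta$. It is also nondecreasing in $n$, because splitting a lane into two copies preserves infeasibility. Put

$$\alpha_{\max}=(1-1/k)(\rho-1).$$

If $\alpha\ge\alpha_{\max}$, any $k$ independent bidders can share all lanes equally, so $N=k$.

In proofs of upper bounds we keep one carrier per alliance and lower both limits to $1/k$. In proofs of lower bounds we use singleton alliances, limits $1/k$, and $b_i=\beta D$. Every feasible panel then has at least $k$ members, and at most $1/\beta$ members if $\beta>0$.

**Theorem 2.** *Define $c_l=\rho$ for $l\le0$ and*

$$c_l=\frac{c_{l-1}+\dots+c_{l-k+1}}{k-1+k\alpha}\qquad(l\ge1).$$

*Let $h$ be the number of indices $l\ge1$ with $c_l>1$. Then*

$$N(n,0,\alpha)=hn+k.$$

*Moreover, $h\sim(k-1)\ln\rho/(2\alpha)$ as $\alpha\to0$.*

**Proof.** See Appendix A. □

The next theorem describes the passage from linear to exponential growth.

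**Theorem 3.** *Fix $k$, $\rho$ and $0<\alpha<\alpha_{\max}$. Uniformly for $n\ge2$ and $0\le\beta\le1/k$,*

$$\ln N(n,\beta,\alpha)=\Theta(\ln n+\beta n).$$

**Proof.** See Appendix B. □

Our main result concerns the dependence on $\alpha$ when commitments are present.

**Theorem 4.** *Let $0<\beta\le1/k$, and put*

$$K=\lfloor1/\beta\rfloor,\qquad r=\lfloor K/k\rfloor,\qquad L=1+\Big\lfloor\frac{\ln\rho}{\ln(1+\alpha)}\Big\rfloor,\qquad f=\big\lceil(r^2n^2\ln 8r)^{1/3}\big\rceil .$$

*For all $n\ge1$ and $\alpha>0$,*

$$\frac14\Big(\frac{\ln\rho}{2eK\alpha}\Big)^{\frac{(k-1)n}{K-1}}\ \le\ N(n,\beta,\alpha)\ \le\ \Big\lceil2kr^2\,(erL)^{n/r}\,L^{3f/2}\Big\rceil .\tag{5}$$

**Proof.** See Section 4.3 for the upper bound and Appendix C for the lower bound. □

Since $L\sim\ln\rho/\alpha$, every limit point of $\ln N/\ln(1/\alpha)$ as $\alpha\to0$ lies between $(k-1)n/(K-1)$ and $n/r+3f/2$. For fixed $r$ we have $f=O(n^{2/3})$. The ratio of the leading terms is $(K-1)/((k-1)r)$. It is at most 2 because $K\le kr+k-1$, and it is less than $k/(k-1)$ when $k$ divides $K$.

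The lower bound in (5) comes from random quotes. In the smallest case with $r>1$, structured quotes are much worse, and they match the upper bound.

**Theorem 5.** *Let $k=2$ and $\beta=1/4$. Then*

$$2\lfloor n/4\rfloor\ \le\ \liminf_{\alpha\to0}\frac{\ln N}{\ln(1/\alpha)}\ \le\ \limsup_{\alpha\to0}\frac{\ln N}{\ln(1/\alpha)}\ \le\ \frac n2+O(n^{2/3}).$$

**Proof.** The upper bound follows from Theorem 4. See Appendix D for the lower bound. □

## 4. Solution methodology

### 4.1. Peeling

Let $C_j(S)$ be the least cost of serving lane $j$ from $S$ subject to (1) and (3), with $C_j(S)=\infty$ if this is impossible. It is the value of a linear program, and it cannot increase when $S$ grows. Call lane $j$ *violated* if $C_j(S)>(1+\alpha)d_j\min_{i\in S}p_{ij}$. Without MQCs, a panel is feasible exactly when no lane is violated.

**Algorithm 1.** Peeling

1. Set $S=I$.
2. While $S\ne\emptyset$ and some lane $j$ is violated, delete from $S$ a carrier that is cheapest on $j$.
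3. Return $S$.

**Proof of Theorem 1.** Suppose a feasible panel $T$ is contained in the current set $S$, and lane $j$ causes the deletion of $i$. If $i\in T$, then $T$ and $S$ have the same lowest quote on $j$, while $C_j(T)\ge C_j(S)$. Lane $j$ would then be violated for $T$, so $i\notin T$.

The output therefore contains every feasible panel, and it is feasible unless it is empty. By monotonicity it minimizes every $C_j$ over the feasible panels. Finally, a panel feasible for $\alpha$ is feasible for every larger factor, so the outputs are nested. □

### 4.2. Spreading the lanes among carriers

Define the *level* of carrier $i$ on lane $j$ by

$$\ell_{ij}=\Big\lfloor\frac{\ln(p_{ij}/\min_{i'}p_{i'j})}{\ln(1+\alpha)}\Big\rfloor\in\{0,\dots,L-1\}.$$

Constraint (4) holds if each lane uses only panel members at the lowest level present in the panel.

We aim to find $r$ carriers, each of which is lowest on about $1/r$ of the lanes, and then to replace each by a team of $k$ similar carriers. Uniform sampling fails when quotes are correlated, since one sampled carrier may be cheapest nearly everywhere. The following lemma gives a distribution that limits such correlation and still has small atoms.

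**Lemma 1.** *Let $\emptyset\ne I'\subseteq I$, $J'\subseteq J$ and $0<\lambda\le1$. There is a distribution $\mu$ on $I'$ with $\mu(i)\le L^{\lambda n}/|I'|$ for every $i$, such that for $X\sim\mu$ and all positive functions $\varphi_j$,*

$$\mathbb E\prod_{j\in J'}\varphi_j(\ell_{Xj})^\lambda\le\prod_{j\in J'}\big(\mathbb E\,\varphi_j(\ell_{Xj})\big)^\lambda.\tag{6}$$

**Proof.** Choose probability vectors $w_j$ on the $L$ levels that maximize

$$Z=\sum_{i\in I'}\prod_{j\in J'}w_j(\ell_{ij})^\lambda .$$

Uniform vectors show that $Z\ge|I'|L^{-\lambda n}$. Set $\mu(i)=Z^{-1}\prod_jw_j(\ell_{ij})^\lambda$, which is at most $1/Z$.

Comparing the maximizer with the probability vectors $w_j\varphi_j/\langle w_j,\varphi_j\rangle$ gives

$$\mathbb E\prod_j\varphi_j(\ell_{Xj})^\lambda\le\prod_j\langle w_j,\varphi_j\rangle^\lambda .$$

Take $\varphi_j=1+\tau g$ on one lane, where $g$ is arbitrary, and take the constant 1 on the others. The inequality holds for small $\tau$ of both signs and is an equality at $\tau=0$. The two derivatives at 0 therefore agree, so $\mathbb E\,g(\ell_{Xj})=\langle w_j,g\rangle$. This proves (6). □

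Draw $X_1,\dots,X_r$ independently from $\mu$. For each $j\in J'$, draw an independent uniform ordering $\pi_j$ of $\{1,\dots,r\}$. Position $s$ *wins* lane $j$ if $X_s$ has the lowest level there, with ties broken by $\pi_j$. Let $J_s$ be the set of lanes that $s$ wins. The sets $J_s$ partition $J'$, and by symmetry $\Pr(j\in J_s)=1/r$.

**Lemma 2.** *For all weights $a_j\in[0,1]$ and all $u>0$,*

$$\Pr\Big(\sum_{j\in J_s}a_j\ge\frac1r\sum_{j\in J'}a_j+u\Big)\le e^{-2\lambda u^2/n}.$$

**Proof.** Let $Y_j=a_j(\mathbf 1[j\in J_s]-1/r)$. It depends only on $\pi_j$ and on the levels of $X_1,\dots,X_r$ on lane $j$.

In $\mathbb E\prod_j(e^{\tau Y_j})^\lambda$, first average over the independent orderings, using the concavity of $y\mapsto y^\lambda$. Then average over $X_1,\dots,X_r$ one at a time, using (6). This gives

$$\mathbb E\,e^{\lambda\tau\sum_jY_j}\le\prod_j\big(\mathbb E\,e^{\tau Y_j}\big)^\lambda\le e^{\lambda\tau^2n/8}.$$

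The last step is Hoeffding's lemma, since $Y_j$ has mean zero and lies in an interval of length at most one. Markov's inequality with $\tau=4u/n$ completes the proof. □

### 4.3. Forming teams

We now prove the upper bound in (5). Suppose there are $m\ge2kr^2(erL)^{n/r}L^{3f/2}$ carriers. If $f\ge n$, then $m\ge kL^n$. Some $k$ carriers then have the same levels on all lanes, and they can share every lane equally. So assume $f<n$.

*Step 1: reserve the largest lanes.* Let $F$ consist of $f$ lanes of largest demand, and let $J'=J\setminus F$. Choose a set $I'$ of at least $mL^{-f}$ carriers whose levels agree on $F$. Lemma 1 with $\lambda=f/(2n)$ gives

$$\mu(i)\le L^{3f/2}/m.\tag{7}$$

*Step 2: divide the other lanes.* Apply Lemma 2 with $u=f/r$, once with $a_j=1$ and once with $a_j=fd_j/d(F)$. The latter weights are at most 1 by the choice of $F$. Each failure probability is at most $\exp(-f^3/(r^2n^2))\le1/(8r)$. Hence, with probability at least $3/4$,

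$$|J_s|\le n/r\quad\text{and}\quad d(J_s)\le D/r\qquad\text{for all }s.\tag{8}$$

*Step 3: find substitutes.* Fix $s$, and condition on the orderings and on all $X_{s'}$ with $s'\ne s$. The *record* of a carrier $i\in I'$ consists of the set of lanes that position $s$ would win if $X_s=i$, together with the levels of $i$ on those lanes. The number of records with at most $n/r$ lanes is at most

$$\sum_{v\le n/r}\binom nvL^v\le(erL)^{n/r}.$$

Call such a record *rare* if fewer than $kr$ carriers have it. By (7), the conditional probability that $X_s$ has a rare record is at most

$$(erL)^{n/r}\cdot kr\cdot L^{3f/2}/m\le\frac1{2r}.$$

A union bound over $s$, together with Step 2, gives an outcome in which (8) holds and no $X_s$ has a rare record. In this outcome we can greedily choose disjoint teams $T_1,\dots,T_r$ of $k$ carriers each, such that the members of $T_s$ have the record of $X_s$. Let $S$ be their union.

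Consider a lane $j\in J_s$. Every member of $T_s$ has level $\ell_{X_sj}$ there. A member of another team $T_{s'}$ would lose $j$ if it replaced $X_{s'}$. Its level is thus at least the lowest level among the other positions, which is $\ell_{X_sj}$. So $T_s$ is at the panel's lowest level on all of $J_s$. On $F$, all members of $S$ have the same level.

*Step 4: allocate.* Give the lanes of $J_s$ to $T_s$. By (8), the deficits $D/r-d(J_s)$ are nonnegative, and they sum to $d(F)$. Divide the freight of $F$ among the teams so as to fill these deficits. Within each team, share every lane equally.

Each carrier receives $D/(kr)\ge\beta D$ in total and at most $1/k$ of any lane. All freight travels at the panel's lowest level. Thus (1)–(4) hold. □

## 5. Numerical illustration

The values in this section are evaluations of the theorems rather than experiments.

Let $\rho=1.5$ and suppose there are no commitments. With limits of 50% and $\alpha=5\%$, Theorem 2 gives $N=4n+2$. With limits of 20% and $\alpha=10\%$, it gives $N=7n+5$.

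Table 2 gives the leading terms of the exponent when commitments are present. Its last row uses the tightest carrier limit and the smallest commitment in the instance generator of Lim, Qin and Xu (2012).

**Table 2.** Leading terms of the exponent of $1/\alpha$.

| Limit $1/k$ | Commitment $\beta$ | Lower bound | Upper bound |
|---|---|---|---|
| 50% | 50% | $n$ | $n$ |
| 50% | 25% | $n/2$ (Theorem 5) | $n/2$ |
| 50% | 10% | $n/9$ | $n/5$ |
| 20% | 16% | $4n/5$ | $n$ |
| 20% | 10% | $4n/9$ | $n/2$ |

The real tender in that paper had 26 carriers and 378 lanes. At this size, Theorem 2 shows that no factor below $\alpha_{\max}$ can be promised for all admissible instances, even without MQCs. Any better balance achieved in such a tender must come from the particular data.

## 6. Conclusions

We have asked how much competition guarantees lane cost balance. Without commitments the required number of bidders is exactly $hn+k$, and balance is reached by discarding cheap carriers. Commitments equal to a fixed fraction of demand make the number exponential in $n$ for every $\alpha<\alpha_{\max}$. For small $\alpha$ and large $n$, the exponent is proportional, within a constant factor, to $k$ times the commitment measured in lane volumes.

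Two gaps remain. We have not found the leading constant of the exponent for general $k$ and $\beta$. Also, the term $3f/2$ in Theorem 4 is of lower order only when $n$ is large compared with $r^5\ln 8r$. The joint dependence on $n$ and $\alpha$ for very small commitments is therefore still open.

## Appendix A. Proof of Theorem 2

We have $c_1<c_0$, and for $l\ge1$,

$$(k-1+k\alpha)(c_l-c_{l+1})=c_{l-k+1}-c_l.$$

By induction, the sequence decreases strictly from index 0. The recurrence forces its limit to be zero. Hence $h$ is finite and $c_{h+1}\le1$.

*Upper bound.* Run Algorithm 1 on $hn+k$ carriers, and suppose it deletes all of them. The first $hn+1$ deletions occur while at least $k$ carriers remain, and some lane causes $h+1$ of these deletions.

Scale the quotes on this lane into $[1,\rho]$. Let $a_1,\dots,a_{h+1}$ be the quotes of these deleted carriers in reverse order of deletion, and put $a_l=\rho$ for $l\le0$.

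Just before the deletion with index $l$, the lowest quote is $a_l$. The panel has at least $k$ members, including those with indices $1,\dots,l$. So some $k$ members have total quote at most $a_l+\dots+a_{l-k+1}$. Since the lane is violated,

$$k(1+\alpha)a_l<a_l+a_{l-1}+\dots+a_{l-k+1}.$$

Induction gives $a_l<c_l$ for $1\le l\le h+1$. Thus $a_{h+1}<1$, a contradiction.

*Lower bound.* Choose $\alpha'>\alpha$ so close to $\alpha$ that the corresponding sequence satisfies $c'_h>1$. Give each lane $h$ specialists, who quote $c'_1,\dots,c'_h$ on that lane and $\rho$ elsewhere. Add $k-1$ carriers who quote $\rho$ everywhere.

Any panel with at least $k$ members contains a specialist for some lane. Let $c'_l$ be the panel's lowest quote on that lane. Its next $k-1$ quotes are at least $c'_{l-1},\dots,c'_{l-k+1}$, respectively. The average price paid is therefore at least $(1+\alpha')c'_l$, which violates (4). So these $hn+k-1$ carriers admit no plan.

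*Asymptotics.* Let $\theta>0$ solve $1+e^\theta+\dots+e^{(k-1)\theta}=k(1+\alpha)$. Then $e^{-\theta l}$ satisfies the recurrence. Comparing initial values gives

$$\rho e^{-\theta(l+k-2)}\le c_l\le\rho e^{-\theta l}\qquad(l\ge1).$$

Hence $h=\ln\rho/\theta+O(k)$, and $\theta\sim2\alpha/(k-1)$ as $\alpha\to0$. □

## Appendix B. Proof of Theorem 3

*Lower bound.* Since $\alpha<\alpha_{\max}$, we have $c_1>1$, and so $N\ge n+k$ by Theorem 2.

For $\beta>0$ we use the standard random selective family. Let $K=\lfloor1/\beta\rfloor$ and $m=\lfloor e^{n/(8eK)}\rfloor$. Independently for each lane, choose $v\in\{1,\dots,\lceil\log_2K\rceil\}$ with probability proportional to $2^v$. Each of the $m$ carriers then independently quotes 1 with probability $2^{-v}$, and $\rho$ otherwise.

Fix a set of $s$ carriers, where $2\le s\le K$. A lane chooses $v=\lceil\log_2s\rceil$ with probability at least $s/(4K)$. Given this choice, exactly one of the $s$ carriers quotes 1 with probability at least $1/(2e)$. The expected number of sets for which no lane has exactly one such carrier is at most

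$$\sum_{s\ge2}\frac{m^s}{s!}\,e^{-ns/(8eK)}\le e-2<1.$$

So for some quotes, every panel of at most $K$ carriers has a lane costing at least $1+\alpha_{\max}$ times its benchmark. Hence $N>m$, and $N\ge\max\{n+k,\,e^{\beta n/22}\}$.

*Upper bound.* Define levels with ratio $1+\alpha/2$, and let $L'$ be their number. Put

$$\gamma=\frac{\alpha}{2k(\rho-1)},\qquad s=\max\big\{1,\min\{n,\lfloor\gamma/\beta\rfloor\}\big\},$$

with $s=n$ if $\beta=0$. Then $n/s\le1+2\beta n/\gamma$. We show that $m\ge ks^2k^{nL'/s}$ carriers suffice, which proves the claimed bound.

The *signature* of a set of carriers lists, modulo $k$, the number of its members at each level of each lane. There are at most $k^{nL'}$ signatures, and $\binom ms\ge(m/s)^s\ge(ks)^sk^{nL'}$. So more than $s!(k-1)^s$ sets of size $s$ share a signature.

By the sunflower lemma of Erdős and Rado (1960), any family of more than $s!(k-1)^s$ sets of size $s$ contains $k$ sets whose pairwise intersections are all equal. Removing that intersection leaves $k$ disjoint nonempty sets with equal signatures. Their union $S$ satisfies $k\le|S|\le ks$, and all its level counts are divisible by $k$. Thus every lane has at least $k$ members of $S$ at the panel's lowest level.

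If $s=1$, the $k$ members share every lane equally. Otherwise $|S|\beta\le\alpha/(2(\rho-1))<1$. Give every member a fraction $\beta$ of each lane, and split the remainder equally among $k$ members at the lowest level.

All MQCs are met, and no share exceeds $\beta+(1-k\beta)/k=1/k$. The cost of a lane exceeds its benchmark by a fraction of at most $|S|\beta(\rho-1)+\alpha/2\le\alpha$. □

## Appendix C. Proof of the lower bound in Theorem 4

Put $\xi=(2eK\alpha/\ln\rho)^{k-1}$. The bound is trivial if $\xi\ge1$, so assume $\xi<1$. Take $m=\lfloor\xi^{-n/(K-1)}\rfloor$ carriers with quotes $p_{ij}=\rho^{U_{ij}}$, where the $U_{ij}$ are independent and uniform on $[0,1]$.

In a feasible panel, the average of the $k$ lowest quotes on a lane is at most $1+\alpha$ times the lowest. The $k$th lowest is therefore at most $1+k\alpha$ times the lowest. So the $k$ smallest values $U_{ij}$ in the panel lie within $\varepsilon=k\alpha/\ln\rho$ of one another.

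For a fixed lane and a fixed panel of size $s$, where $k\le s\le K$, this has probability at most

$$s\binom{s-1}{k-1}\varepsilon^{k-1}\int_0^1(1-u)^{s-k}\,du=\binom s{k-1}\varepsilon^{k-1}\le\Big(\frac{eK\varepsilon}{k-1}\Big)^{k-1}\le\xi .$$

The expected number of feasible panels is consequently at most

$$\xi^n\sum_{s=k}^K\frac{m^s}{s!}\le(e-2)\,m^K\xi^n<\frac{3m}4.$$

Choose quotes with fewer than $3m/4$ feasible panels, and delete one member of each. Feasibility of a panel does not depend on carriers outside it. More than $m/4$ carriers thus remain, and they admit no plan. Hence $4N\ge m+1>\xi^{-n/(K-1)}$. □

## Appendix D. Proof of the lower bound in Theorem 5

By monotonicity we may assume $n=2t$ with $t\ge2$ even.

A *pattern* is a loopless multigraph on $\{1,2,3\}$ or $\{1,2,3,4\}$ whose edges are the $n$ lanes and whose degrees are all at least $t$. Distinct vectors placed at its vertices *realize* it if, for every lane $j$, the vectors at the two ends of $j$ agree in coordinate $j$.

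**Lemma 3.** *For every $\varepsilon>0$ there are constants $c,C>0$, depending only on $n$ and $\varepsilon$, with the following property. For every integer $R\ge1$, some set of at least $cR^{t-\varepsilon}$ vectors in $\{0,\dots,CR\}^n$ realizes no pattern.*

**Proof.** We design one matrix for each pattern and combine these matrices by the Chinese remainder theorem.

*Step 1: an $n\times t$ matrix $G^P$ for each pattern $P$.* The rows are indexed by lanes, and entries not specified below are zero. We also designate certain pairs of vertices as *watched*.

Suppose $P$ has three vertices. The edge opposite a vertex $a$ has multiplicity $2t-\deg a\le t$. We can therefore group the lanes into $t$ pairs of nonparallel edges. Give each pair its own column, with entry 1 in both of its rows. All pairs of vertices are watched.

Suppose $P$ has four vertices. It is then $t$-regular, so opposite edges have equal multiplicities. Its edges split into $t$ perfect matchings, which come in three types.

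- If no type occurs more than $t/2$ times, group all the matchings into pairs of different types. All pairs of vertices are watched.
- Otherwise, pair each minority matching with a matching of the majority type. The matchings left over have the majority type. Only the two vertex pairs of that type are watched.

Give each leftover matching its own column, with entry 1 in both of its rows.

Each pair of matchings forms a 4-cycle. Name its edges $uv,\ u'v',\ uu',\ vv'$ so that $\{u,v\}$ and $\{u',v'\}$ are watched. Give the cycle two columns, with the rows

$$uu':(1,0),\qquad vv':(0,1),\qquad uv:(1,-1),\qquad u'v':(1,1).$$

In all cases there are $t$ columns, and every unit vector occurs as a row.

*Step 2: the set of vectors.* Let $\eta$ be $\varepsilon$ divided by the number of patterns. Choose distinct odd primes $B_P$ and an integer $g$, all so large that $Q_P=B_P^{\,g}$ satisfies

$$2^{ng}(gB_P^2)^{n^2}\le Q_P^{\,\eta}.$$

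Choose a nonnegative integer matrix $G$ with $G\equiv G^P\pmod{Q_P}$ for every $P$. It has rank $t$, since one of its $t\times t$ minors is $\pm1$ modulo $Q_P$. Let $C$ be its largest row sum. The vectors $Gz$, for $z\in\{0,\dots,R-1\}^t$, are then distinct and lie in $\{0,\dots,CR\}^n$.

For each $P$, write every coordinate $(Gz)_j$ in base $B_P$ and cut its digits into blocks of length $g$. Block number $i\ge0$ is a vector $W_{i,j}(z)\in\{0,\dots,B_P-1\}^g$, which represents digit $i$ in base $Q_P$.

The *colour* of $z$ records, for every $P$ and $i$:

- which entries of the vectors $W_{i,j}(z)$ are less than $B_P/2$;
- all inner products $\langle W_{i,j}(z),W_{i,j'}(z)\rangle$, including those with $j=j'$.

Blocks with $Q_P^{\,i}>CR$ vanish. There are therefore at most $\prod_P(Q_PCR)^\eta=O(R^\varepsilon)$ colours. Keep a largest colour class, which has at least $cR^{t-\varepsilon}$ members.

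*Step 3: no pattern is realized.* Suppose that vectors $Gz^a$ from this class realize $P$, and write $B=B_P$ and $Q=Q_P$. Let $i$ be the largest integer such that $Q^i$ divides $z^a-z^b$ for all watched pairs $\{a,b\}$. It is finite because the vectors are distinct. For watched pairs, set

$$\zeta^{ab}=(z^b-z^a)/Q^i.$$

We show that every $\zeta^{ab}$ vanishes modulo $Q$, contradicting the choice of $i$.

If a lane $j$ joins a watched pair $\{a,b\}$, then

$$(G^P\zeta^{ab})_j\equiv0\pmod Q.\tag{9}$$

This settles the columns of leftover matchings. It also settles all columns when $P$ has three vertices, because two nonparallel edges connect all three vertices.

Now consider the two columns of a 4-cycle, and call them columns 1 and 2. Let $j$ be its lane $uu'$ and $j'$ its lane $vv'$, and abbreviate $W_j^a=W_{i,j}(z^a)$. Applying (9) to the lanes $uv$ and $u'v'$ gives

$$\zeta^{uv}_1\equiv\zeta^{uv}_2,\qquad \zeta^{u'v'}_1\equiv-\zeta^{u'v'}_2\pmod Q.$$

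The vectors $W_j^v-W_j^u$ and $W_{j'}^v-W_{j'}^u$, read as numbers in base $B$, are congruent modulo $Q$ to $\zeta^{uv}_1$ and $\zeta^{uv}_2$, respectively. Their entries are less than $B/2$ in absolute value, since the colours agree.

Their difference therefore represents a multiple of $B^g$ and has entries less than $B$ in absolute value. It must vanish, as otherwise its lowest nonzero entry would be divisible by $B$. The same reasoning applies to $u',v'$ with a sum in place of the difference. Thus there are vectors $\delta,\delta'$ with

$$W_j^v-W_j^u=W_{j'}^v-W_{j'}^u=\delta,\qquad W_{j'}^{v'}-W_{j'}^{u'}=-(W_j^{v'}-W_j^{u'})=\delta'.$$

The colour fixes the norms, so $\|W_j^u+\delta\|=\|W_j^u\|$ and $\|W_j^{u'}-\delta'\|=\|W_j^{u'}\|$. Consequently,

$$\langle W_j^u,\delta\rangle=-\tfrac12\|\delta\|^2,\qquad\langle W_j^{u'},\delta'\rangle=\tfrac12\|\delta'\|^2.$$

The colour also fixes $\Gamma=\langle W_j^a,W_{j'}^a\rangle$. Hence

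$$\langle W_j^u,W_{j'}^v\rangle=\Gamma-\tfrac12\|\delta\|^2,\qquad \langle W_j^{u'},W_{j'}^{v'}\rangle=\Gamma+\tfrac12\|\delta'\|^2.$$

The two left sides are equal, because $u,u'$ agree on lane $j$ and $v,v'$ agree on lane $j'$. So $\delta=\delta'=0$, and $\zeta^{uv}$ and $\zeta^{u'v'}$ vanish modulo $Q$ in both columns.

If all pairs are watched, (9) for $j$ and $j'$ also gives $\zeta^{uu'}_1\equiv\zeta^{vv'}_2\equiv0$. Together with the preceding conclusion, this makes every $\zeta^{ab}$ vanish modulo $Q$ in both columns. All columns are now settled. □

To finish the proof of Theorem 5, let $M=CR$. Create one carrier for each vector $y$ given by Lemma 3, quoting $1+(\rho-1)y_j/M$ on lane $j$. Set all $d_j=2$. Each carrier may then take at most one unit of a lane, and its MQC is $D/4=t$.

Suppose that $\alpha<(\rho-1)/(2n\rho M)$ and that a feasible plan exists. Its panel has two, three or four members. By (4), the cost of a lane exceeds its benchmark by at most $2\alpha\rho$. Distinct quotes differ by at least $(\rho-1)/M$. The total volume carried above the panel's lowest quotes is therefore less than 1.

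For this panel, (1)–(3) define a transportation polytope with integer data. Minimizing that volume over the polytope gives an integral solution of value less than 1, and hence of value 0.

In this solution, every lane is carried by two members with equal quotes, and every member carries at least $t$ lanes. With two members, their vectors would coincide. With three or four, their vectors would realize a pattern. Both are impossible, so the instance is infeasible.

For small $\alpha$, taking $R=\lfloor(\rho-1)/(4n\rho C\alpha)\rfloor$ gives $N>cR^{t-\varepsilon}$. Since $\varepsilon$ is arbitrary, the lower limit of $\ln N/\ln(1/\alpha)$ is at least $t$. □
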